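\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[RNNs of optimal size for dynamical systems]
{Recurrent neural networks of optimal size approximating discrete dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
From the past of a time series generated by an $L$-dimensional dynamical system with recursivity, Nakayama and Yoneda built a recurrent neural network with at most $K^L$ neurons and error $O((t+1)e^{\lambda t}/K)$. For any prescribed locally Lipschitz, non-polynomial activation, we obtain the error $e^{\lambda t}/K$ with $(1+o(1))\sqrt{\lambda^{-1}\log K}$ neurons, and the error $1/K$, uniformly in time, with at most $2\log_2K+3$ neurons. For piecewise algebraic activations, the first size is optimal including its constant, and the second is optimal up to a constant factor.
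\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how many neurons a recurrent neural network (RNN) needs in order to continue a time series coming from a discrete dynamical system, and we write down networks of that size.
The closest earlier work is the theorem of Nakayama-Yoneda \cite{NY} recalled below, where the size is a power of the inverse accuracy and the error bound grows exponentially in time (see Grigoryeva-Louw-Ortega \cite{GLO} for other exponentially growing bounds, and Bishop \cite{Bi} for time-uniform approximation under a contraction hypothesis).
The RNNs of Abadie-Hutter-B\"olcskei \cite{AHB} and Huang-Pang-Ye \cite{HPY} have a fixed size, but they gain accuracy by running longer, whereas here a new accurate value is due at every step.
We know of no earlier determination of the optimal size in this problem.

We begin with the setting of \cite{NY}. Let $L\in\mathbb Z_{\ge1}$, and let $\Phi:[-1,1]^L\to[-1,1]^L$ be a dynamical system in a delay coordinate, that is, a map of the form
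\[
\Phi(w)=(\Phi_1(w),w_1,\ldots,w_{L-1})^T.
\]
A time series $y:\mathbb Z\to[-1,1]$ is \emph{generated by} $\Phi$ if
\[
Y_{t+1}=\Phi(Y_t)\quad(t\in\mathbb Z),\qquad Y_t:=(y(t),\ldots,y(t-L+1))^T.
\]
We write $e^\lambda$ for the Lipschitz constant of $\Phi$ in the Euclidean norm $|\cdot|$; in \cite{NY}, $\lambda$ is called the maximum Lyapunov exponent. The series has \emph{recursivity} if $\liminf_{\tau\to-\infty}|Y_\tau-Y_0|=0$.
An RNN with $N$ neurons and activation $h$ (acting on each component) is the recursion
\begin{equation}\label{RNN}
\begin{cases}
r(t+1)=h(Wr(t)+W^{in}\hat y(t)),\\
\hat y(t+1)=W^{out}r(t+1)\qquad(t\ge0),
\end{cases}
\end{equation}
where $W\in\mathbb R^{N\times N}$, $W^{in}\in\mathbb R^{N\times1}$, $W^{out}\in\mathbb R^{1\times N}$, $r(0)\in\mathbb R^N$ and $\hat y(0)\in[-1,1]$.

Assume recursivity and $0\le\lambda<\infty$. For large $K$, \cite[Theorem 1]{NY} gives an activation $h:\mathbb R\to[-1,1]$, which may depend on $K$ and $y$, and an RNN built from $y(t)$ $(t\le0)$ with $N\le K^L$ and
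\begin{equation}\label{NYineq}
|\hat y(t)-y(t)|\le(2t+1)e^{\lambda t}\frac{\sqrt L\,C}{K}\quad\text{for}\quad t\ge0,
\end{equation}
where $C>1$ is a constant. Our main theorem improves both the size and the error, and it allows $h$ to be prescribed.

\begin{theorem}\label{main}
Let $y$ be generated by $\Phi$, with recursivity and $0\le\lambda<\infty$. Let $h:\mathbb R\to\mathbb R$ be any locally Lipschitz function which is not a polynomial. Then for every $K\in\mathbb Z_{\ge2}$, the following RNNs with activation $h$ can be constructed from $y(t)$ $(t\le0)$.
\begin{enumerate}
\item[(i)] An RNN with
\[
N\le\sqrt{\frac{\log K}{\lambda}}+O\big((\log K)^{1/3}\big)\quad\text{if }\lambda>0,
\qquad N=2L+1\quad\text{if }\lambda=0,
\]
the implied constant depending only on $\lambda$, such that
\begin{equation}\label{expineq}
|\hat y(t)-y(t)|\le\frac{e^{\lambda t}}{K}\quad\text{for}\quad t\ge0.
\end{equation}
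\item[(ii)] An RNN with $N\le2\log_2K+3$, whose weights depend only on $h$ and $K$, such that
\begin{equation}\label{unifineq}
|\hat y(t)-y(t)|\le\frac1K\quad\text{for}\quad t\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

The theorem covers ReLU and every nonconstant Lipschitz $h:\mathbb R\to[-1,1]$, such as $\tanh$.
Like \eqref{NYineq}, it is a statement about the given orbit, and we do not claim that the networks imitate $\Phi$ elsewhere.
For $\lambda>0$, the network in (i) stores one block of $O(\log K)$ past values in $W$. In (ii) the data enter through $r(0)$, which uses the infinite past and exact real numbers.

We next turn to optimality. We call $h$ \emph{algebraic} if it is continuous and $Q(u,h(u))\equiv0$ for some nonzero polynomial $Q$. This includes all continuous piecewise polynomial or rational functions with finitely many pieces, for instance ReLU, $\max(-1,\min(1,u))$ and $u/(1+|u|)$.
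Put $A:=W+W^{in}W^{out}$, so that $r(t+1)=h(Ar(t))$ for $t\ge1$.
Let $\|\cdot\|$ denote the largest absolute row sum of a matrix (for a column vector, the maximum norm). An RNN is \emph{$B$-bounded} if $\|A\|\le B$ and $\|W^{out}\|\le B$.

\begin{theorem}\label{optimal}
For any $L\ge1$ and any $h$, there is a time series $y$ as in Theorem \ref{main}, with $\lambda>0$, for which the following holds as $K\to\infty$.
\begin{enumerate}
\item[(i)] If $h$ is algebraic, then every RNN satisfying \eqref{NYineq} has
\[
N\ge(1-o(1))\sqrt{\frac{\log K}{\lambda}}.
\]
If $h=\tanh$, the same is true of $K^a$-bounded RNNs, for each fixed $a>0$.
\item[(ii)] If $h$ is algebraic, then every RNN satisfying \eqref{unifineq} has $N\ge c\log K$, where $c=c(h)>0$. If $h:\mathbb R\to[-1,1]$ is Lipschitz, the same is true of $B$-bounded RNNs, for each fixed $B$, with $c=c(h,B)>0$.
\end{enumerate}
For $L\ge2$ one can take $\Phi$ of class $C^\infty$, $y$ quasi-periodic, and $\lambda$ arbitrarily small.
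\end{theorem}

Thus, for the activations covered by both theorems, $\sqrt{\lambda^{-1}\log K}$ is the exact asymptotic number of neurons which \eqref{NYineq} requires in the worst case. Our constructions are compatible with the bounds on the weights (Remark \ref{weights}), and some restriction on $h$ or on the weights is necessary (Remark \ref{sine}).

\section{Proof of main theorem}

We first read the future of $y$ from its past, by Lorenz's method of analogues \cite{Lo}; the dictionary of \cite{NY} rests on the same principle. For $\tau\in\mathbb Z$ and $t\ge0$ we have
\begin{equation}\label{analogue}
|y(\tau+t)-y(t)|\le|\Phi^t(Y_\tau)-\Phi^t(Y_0)|\le e^{\lambda t}|Y_\tau-Y_0|.
\end{equation}
Given $\delta>0$ and $t\ge0$, let $\tau(t)$ be the largest $\tau\le-t$ with $|Y_\tau-Y_0|\le\delta e^{-\lambda t}$, which exists by recursivity. Then $y_\delta(t):=y(\tau(t)+t)$ is a past value, and
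\begin{equation}\label{ydelta}
|y_\delta(t)-y(t)|\le\delta\quad\text{for}\quad t\ge0.
\end{equation}
The task is therefore to generate a given sequence with as few neurons as possible.

Throughout this section we take $W^{in}=0$ and $\hat y(0)=y(0)$, and we use two devices.
\begin{itemize}
\item \emph{A constant neuron.} Choose $\xi$ with $h(\xi)\ne0$. A neuron with initial state $h(\xi)$, whose only input is itself with weight $\xi/h(\xi)$, never changes. At the cost of this one neuron, the linear maps in \eqref{RNN} may be replaced by affine maps.
\item \emph{A clock of period $p$.} Choose $\xi_0,\xi_1$ with $h(\xi_0)\ne h(\xi_1)$, and let $\ell$ be the affine function with $\ell(h(\xi_j))=\xi_j$ for $j=0,1$. Connect $p$ neurons by $r_i(t+1)=h(\ell(r_{i-1}(t)))$ $(i\in\mathbb Z/p\mathbb Z)$, with $r_0(0)=h(\xi_1)$ and $r_i(0)=h(\xi_0)$ for $i\neq0$. Then $r_i(t)$ equals $h(\xi_1)$ if $t\equiv i \pmod p$ and $h(\xi_0)$ otherwise. Hence every $p$-periodic function of $t$ is an affine function of the state of the clock.
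\end{itemize}

To reach the constant in (i), a network with $N$ neurons must store about $N^2$ numbers, that is, one for almost every entry of $W$. A single entry will be selected by a third difference
\[
\Delta_s\phi(x):=\phi(x+3s)-3\phi(x+2s)+3\phi(x+s)-\phi(x).
\]

\begin{lem}\label{kappa}
There are $x_0,s\in\mathbb R$ such that $h$ is differentiable at $x_j:=x_0+js$ $(j=0,1,2,3)$ and
$\kappa:=\Delta_sh(x_0)\cdot\Delta_sh'(x_0)\ne0$.
\end{lem}

\begin{proof}
If $\Delta_sh$ were constant for every $s$, all fourth differences of $h$ would vanish. Every mollification of $h$ would then be a polynomial of degree at most three, and so would $h$. Hence $F:=\Delta_sh$ is nonconstant for some $s$. The function $F^2$ is locally Lipschitz and nonconstant, so $FF'\ne0$ on a set of positive measure. Since $h$ is differentiable almost everywhere, almost every $x_0$ in this set has the required properties.
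\end{proof}

The next proposition is the key step. Linearizing in a weight matrix and magnifying the output is a known way to bound the memory capacity of feedforward networks; see Madden-Thrampoulidis \cite{MT} and Madden \cite{M}, where the number of neurons is determined up to a factor of two. In our network the same neurons select a row of the matrix at one step and a column at the next, and no such factor is lost.

\begin{prop}\label{periodic}
Let $m\ge2$ be even, $M:=(m^3-m)^2$ and $\delta>0$. For every $M$-periodic $z:\mathbb Z\to[-1,1]$ there is an RNN with $N=m^3+6m^2+2m+3$ such that
\[
|\hat y(t)-z(t)|\le\delta\quad\text{for}\quad t\ge1.
\]
Here $W$ is an affine function of $z$, while $W^{out}$ and $r(0)$ do not depend on $z$.
\end{prop}

\begin{proof}
The integers $(m_1,m_2,m_3):=(m-1,m,m+1)$ are pairwise coprime. For $\nu=1,2,3$, let $k_\nu:\mathbb Z\to\{1,\ldots,m_\nu\}$ be a de Bruijn sequence of order two. This means that $k_\nu$ has period $m_\nu^2$ and that each ordered pair occurs as $(k_\nu(t-1),k_\nu(t))$ exactly once in a period; it is given by an Euler circuit of the complete directed graph with loops. Put $k:=(k_1,k_2,k_3)$. By the Chinese remainder theorem,
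\begin{equation}\label{CRT}
(k(u-1),k(u))=(k(t-1),k(t))\iff u\equiv t\pmod M.
\end{equation}
Let $I:=\prod_{\nu=1}^3\{0,1,\ldots,m_\nu\}$, and define $c(t),d(t)\in\mathbb R^I$ by
\[
c_i(t):=x_0+s\sum_{\nu=1}^3\mathbf 1[i_\nu=k_\nu(t)],\qquad
d_i(t):=\prod_{\nu=1}^3\big(\mathbf 1[i_\nu=k_\nu(t)]-\mathbf 1[i_\nu=0]\big).
\]
For any function $\phi$ on $\{x_0,\ldots,x_3\}$ we have
\begin{equation}\label{dual}
\langle d(u),\phi(c(t))\rangle=\Delta_s\phi(x_0)\,\mathbf 1[k(u)=k(t)].
\end{equation}
Indeed, $d(u)$ has eight nonzero entries. If $k(u)=k(t)$, the corresponding terms add up to $\sum_j(-1)^{3-j}\binom3j\phi(x_j)$. If $k_\nu(u)\ne k_\nu(t)$, then changing $i_\nu$ from $k_\nu(u)$ to $0$ preserves $c_i(t)$ and reverses the sign of $d_i(u)$, so the terms cancel in pairs.

We store $z$ in the $I\times I$ matrix
\[
Z:=\frac1\kappa\sum_{u=1}^Mz(u)\,d(u)\,d(u-1)^T,\qquad\|Z\|\le\Gamma:=\frac{8M}{|\kappa|}.
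\]
By \eqref{CRT} and \eqref{dual},
\begin{equation}\label{read}
\langle h'(c(t)),Zh(c(t-1))\rangle=z(t).
\end{equation}

The network consists of a constant neuron, three clocks of periods $m_\nu^2$, and neurons $\rho=(\rho_i)_{i\in I}$. Their total number is $1+(3m^2+2)+m(m+1)(m+2)=N$. For a small $\eta>0$ we set $\rho(0):=h(c(0))$ and, for $t\ge1$,
\[
\rho(t):=h\big(c(t)+\eta Z\rho(t-1)\big),\qquad
\hat y(t):=\frac1\eta\sum_{i\in I}\big(\rho_i(t)-h(c_i(t))\big).
\]
This is of the form \eqref{RNN}, because $c(t)$ is an affine function of the clocks at time $t-1$, and $\sum_ih(c_i(t))$ is independent of $t$ by symmetry.

It remains to estimate the error. Let $H:=1+\max_j|h(x_j)|$, let $\Lambda\ge1$ be a Lipschitz constant of $h$ on each of the intervals $[x_j-1,x_j+1]$, and let
\[
\omega(v):=\max_j\sup_{0<|w|\le v}\left|\frac{h(x_j+w)-h(x_j)}{w}-h'(x_j)\right|,
\]
which tends to $0$ as $v\to0$. Assume $\Lambda\eta\Gamma H\le1$. Then
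\[
\|\rho(t)-h(c(t))\|\le\Lambda\eta\Gamma H\quad\text{for}\quad t\ge0.
\]
In fact, this inequality at time $t-1$ gives $\|\rho(t-1)\|\le H$, hence $\|\eta Z\rho(t-1)\|\le\eta\Gamma H\le1$, and hence the inequality at time $t$. Using \eqref{read}, we obtain for all $t\ge1$
\begin{equation}\label{errors}
\begin{split}
|\hat y(t)-\langle h'(c(t)),Z\rho(t-1)\rangle|&\le|I|\,\Gamma H\,\omega(\eta\Gamma H),\\
|\langle h'(c(t)),Z\rho(t-1)\rangle-z(t)|&\le|I|\,\Lambda^2\Gamma^2H\eta.
\end{split}
\end{equation}
The right-hand sides do not depend on $t$ or $z$, and we choose $\eta$ so that their sum is at most $\delta$.
\end{proof}

Now we prove Theorem \ref{main} (i) for $\lambda>0$. Let $T:=\lceil\lambda^{-1}\log(3K)\rceil$, and let $m$ be the least even integer with $m\ge T^{1/6}+1$. Then $M\ge(m-1)^6\ge T$ and
\[
m^3+6m^2+2m+3\le\sqrt T+O(T^{1/3})\le\sqrt{\lambda^{-1}\log K}+O\big((\log K)^{1/3}\big).
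\]
By recursivity there is $\tau\le-T$ with $|Y_\tau-Y_0|\le1/(2K)$. We apply Proposition \ref{periodic} with $\delta=1/(2K)$ to the $M$-periodic sequence given by
\[
z(t):=y(\tau+t)\quad(1\le t\le T),\qquad z(t):=0\quad(T<t\le M).
\]
For $1\le t\le T$, \eqref{analogue} gives $|\hat y(t)-y(t)|\le(1+e^{\lambda t})/(2K)\le e^{\lambda t}/K$. For $t>T$ we have $|\hat y(t)-y(t)|\le2+\delta\le3\le e^{\lambda t}/K$. This proves \eqref{expineq}.

The case $\lambda=0$ is settled by the following rigidity.

\begin{lem}\label{rigid}
If $\Phi$ is $1$-Lipschitz and $y$ has recursivity, then $y(t+2L)=y(t)$ for $t\ge0$.
\end{lem}

\begin{proof}
Take $n_j\to\infty$ with $Y_{-n_j}\to Y_0$. For $t\ge0$ we have $|Y_{t+n_j}-Y_t|\le|Y_0-Y_{-n_j}|\to0$. So for $t,u\ge0$, the nonincreasing sequence $|Y_{t+n}-Y_{u+n}|$ $(n\ge0)$ tends to its first term along $n_j$, and is therefore constant. Comparing the squares of its first two terms, we get
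\[
|y(t+1)-y(u+1)|=|y(t+1-L)-y(u+1-L)|.
\]
Thus $y(t)\mapsto y(t+L)$ $(t\ge0)$ is a well-defined isometry of a bounded subset of $\mathbb R$ into itself. It is the restriction of a reflection or of a translation, and by boundedness a translation must be trivial. In both cases its square is the identity.
\end{proof}

For $\lambda=0$, a constant neuron and a clock of period $2L$ generate the periodic extension of $y_{1/K}(1),\ldots,y_{1/K}(2L)$. Then \eqref{expineq} follows from \eqref{ydelta} and Lemma \ref{rigid}, and (i) is proved.

Next we prove (ii). Storing an infinite string of symbols in the state of a neuron is a classical idea; see Siegelmann-Sontag \cite{SS}, and also \cite{AHB,HPY}, for piecewise linear activations. For a general $h$ the symbols cannot be expected to come out exactly. We use instead a horseshoe made of two neurons, and let each copy of it correct the error left by the previous copies.

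\begin{prop}\label{horseshoe}
Let $0<\epsilon<1$, $\theta:=1/(2-\epsilon)$ and $n\ge1$. There are weights with $N=2n+1$, depending only on $h,\epsilon,n$, with the following property. For every $z:\mathbb Z_{\ge0}\to[-1,1]$ there is $r(0)$ such that $|\hat y(t)-z(t)|\le\theta^n$ for all $t\ge1$.
\end{prop}

\begin{proof}
A continuous function with $h(b+u)+h(b-u)=2h(b)$ for all $b,u$ is affine. Hence there is $b$ such that the even function $\phi(u):=h(b+u)+h(b-u)$ is nonconstant. There is $a$ with $\phi((1-\epsilon)a)\ne\phi(a)$, since otherwise iteration would give $\phi(a)=\phi(0)$ for all $a$. So we can choose $\alpha\ne0$ and $\beta$ such that
\[
f(u):=\alpha\phi(au)+\beta\quad\text{satisfies}\quad f(1-\epsilon)=-1,\quad f(1)=1.
\]
With $J:=[1-\epsilon,1]$ we have $f(J)=f(-J)\supset J\cup(-J)$. Given signs $\sigma(t)\in\{\pm1\}$ $(t\ge0)$, the compact sets
\[
\{u: f^t(u)\in\sigma(t)J\ \text{ for }0\le t\le T\}\qquad(T\ge0)
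\]
decrease, and they are nonempty, as we see by taking successive preimages. The least point of their intersection has an $f$-orbit with $u(t)\in\sigma(t)J$ for all $t\ge0$.

Put $z_0:=z$. Suppose that $|z_{j-1}(t)|\le\theta^{j-1}$ for all $t$. Let $\sigma(t)$ be the sign of $z_{j-1}(t)$ (the sign of $0$ being $+1$), let $u_j$ be the corresponding orbit, and put $z_j:=z_{j-1}-\theta^ju_j$. Then
\[
-\theta^j\le\sigma(t)z_j(t)\le\theta^{j-1}-(1-\epsilon)\theta^j=\theta^j.
\]
By induction, $|z(t)-\sum_{j=1}^n\theta^ju_j(t)|\le\theta^n$ for all $t\ge0$.

Now take a constant neuron and neurons $r_j^\pm$ $(1\le j\le n)$. With the abbreviation $v_j:=\alpha(r_j^++r_j^-)+\beta$, we set
\[
r_j^\pm(t+1):=h(b\pm av_j(t)),\qquad r_j^\pm(0):=\frac{u_j(0)-\beta}{2\alpha},
\]
and $\hat y(t):=\sum_{j=1}^n\theta^jv_j(t)$ for $t\ge1$. Then $v_j(0)=u_j(0)$ and $v_j(t+1)=f(v_j(t))$, so that $v_j=u_j$.
\end{proof}

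Let $n:=\lfloor\log_2K\rfloor+1$. Since $2^n>K$, we can choose $\epsilon$ such that $\delta:=1/K-\theta^n>0$. Proposition \ref{horseshoe} for $z=y_\delta$, together with \eqref{ydelta}, gives \eqref{unifineq} with $N=2n+1\le2\log_2K+3$. The proof of Theorem \ref{main} is complete.

\begin{remark}\label{weights}
For $h=\tanh$ we have $\omega(v)\le v$, so \eqref{errors} allows $\eta^{-1}=O(M^{5/2}K)$ in (i). Then $\|W\|=O(M)$ and $\|W^{out}\|=O(M^3K)$, and the RNN is $K^2$-bounded for large $K$. In (ii), for any $h$, we may instead take $\epsilon=1/2$ and $n=\lfloor\log_{3/2}K\rfloor+1$. This gives \eqref{unifineq} by a $B$-bounded RNN with $N\le2\log_{3/2}K+3$, where $B$ depends only on $h$.
\end{remark}

\begin{remark}
Take $\delta=1/2$ in Proposition \ref{periodic}, and let $F(z):=(\hat y(t))_{t=1}^M$. For $v\in[-\frac12,\frac12]^M$, the continuous map $z\mapsto v+z-F(z)$ sends $[-1,1]^M$ into itself, so $F(z)=v$ for some $z$ by Brouwer's theorem. Rescaling $W^{out}$, we see that $N$ neurons generate every real sequence of length $N^2-O(N^{5/3})$ exactly. The length cannot exceed $N^2+2N$, because $(\hat y(1),\ldots,\hat y(T))$ is a locally Lipschitz function of $(A,W^{out},r(1))$.
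\end{remark}

\section{Proof of optimality}

We choose $y$ at random, and compare the density of $(y(1),\ldots,y(T))$ with the volume that small RNNs can reach. A random series of bumps is also used in \cite{HPY} to produce a single hard target function. Here we have to stay within the class of delay systems with recursivity, so we put the randomness in a conjugacy.

\begin{lem}\label{random}
For every $L\ge1$ there is a random time series $y$, each realization of which is as in Theorem \ref{main} with $\lambda>0$, such that for all $T\ge2$ the vector $(y(1),\ldots,y(T))$ has a density bounded by $\exp(C_1T\log^2T)$, with $C_1$ independent of $T$. For $L\ge2$, the last assertion of Theorem \ref{optimal} can be arranged for all realizations.
\end{lem}

\begin{proof}
We first find a series $x$ with recursivity, generated by a Lipschitz delay map $\Psi$, and a constant $\gamma>0$ such that
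\begin{equation}\label{separation}
\operatorname{dist}\big(x(t),\{-1,1,x(1),\ldots,x(t-1)\}\big)\ge\gamma t^{-3}\quad\text{for}\quad t\ge1.
\end{equation}

For $L\ge2$, let $x(t):=\frac12\cos\vartheta t$, where $\vartheta/2\pi$ is a quadratic irrational. This series has recursivity. It is generated by the delay map with
\[
\Psi_1(w):=\chi\left(\frac{w_1\sin L\vartheta-w_L\sin\vartheta}{\sin(L-1)\vartheta}\right),
\]
where $\chi:\mathbb R\to[-1,1]$ is smooth, $1$-Lipschitz, and the identity on $[-\frac12,\frac12]$. As $\vartheta\to\pi/L$, the argument of $\chi$ tends to $-w_L$, so the Lipschitz constant of $\Psi$ tends to $1$. By Liouville's inequality, $\inf_{n\ge1}n|\sin(n\vartheta/2)|>0$. Hence \eqref{separation} follows from
\[
|x(t)-x(u)|=|\sin((t+u)\vartheta/2)\,\sin((t-u)\vartheta/2)|.
\]

For $L=1$, let $\Psi(w):=1-2|w|$, which preserves the uniform distribution on $[-1,1]$. Let $(x(t))_{t\in\mathbb Z}$ be the corresponding stationary sequence. By Poincar\'e's recurrence theorem it has recursivity almost surely. The function $\Psi^n(w)-w$ has $2^n$ affine pieces, with slopes of absolute value at least $2^n-1$. So for $t\ne u$, the event $|x(t)-x(u)|<\delta$ has probability at most $2\delta$. The distance in \eqref{separation} is therefore almost surely positive, and it is less than $t^{-3}$ with probability at most $2t^{-2}$. By the Borel-Cantelli lemma, almost every realization satisfies \eqref{separation} for some $\gamma$. We fix one such realization with recursivity.

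Now let $\psi$ be a smooth function supported in $(-1,1)$ with $\psi(0)=1$, let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[0,1]$, and put
\[
g(w):=w+\sum_{n\ge1}\epsilon_n\xi_n\,\psi\left(\frac{n^3(w-x(n))}{\gamma}\right),\qquad\epsilon_n:=\epsilon_0e^{-\log^2n}.
\]
The series converges in $C^\infty$, we have $g'=1+O(\epsilon_0)$ uniformly, and $g(\pm1)=\pm1$ by \eqref{separation}. For small $\epsilon_0>0$, therefore, $g$ is a diffeomorphism of $[-1,1]$. The series $y:=g\circ x$ has recursivity, and it is generated by the delay map $\Phi:=g\circ\Psi\circ g^{-1}$, where $g$ acts on each component. The Lipschitz constant of $\Phi$ is at most $1+O(\epsilon_0)$ times that of $\Psi$. Since $y(1),y(2),\ldots$ are distinct, Lemma \ref{rigid} shows that $\lambda>0$.

By \eqref{separation}, the terms with $n>t$ vanish at $x(t)$. Hence $y(t)$ is the sum of $\epsilon_t\xi_t$ and a function of $\xi_1,\ldots,\xi_{t-1}$. The joint density of $y(1),\ldots,y(T)$ is thus at most $\prod_{t=1}^T\epsilon_t^{-1}$.
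\end{proof}

To bound the volume we count sign conditions, as is usual for VC dimensions (see Goldberg-Jerrum \cite{GJ} and Koiran-Sontag \cite{KS}). We use the following theorem of Basu-Pollack-Roy \cite{BPR}. Let $V\subset\mathbb R^n$ be a real algebraic set of dimension at most $k$, defined by polynomials of degree at most $d$. Then the number of sign vectors in $\{-1,0,1\}^s$ taken on $V$ by $s$ polynomials of degree at most $d$ does not exceed
\begin{equation}\label{BPR}
\sum_{j=0}^k\binom sj4^jd(2d-1)^{n-1}\le(4s+1)^k(2d)^n.
\end{equation}

Let $N\ge1$ and $T,R\ge2$ be integers, and put $P:=N^2+2N$. We say that $v\in[-1,1]^T$ is \emph{reachable} if some RNN with at most $N$ neurons has $|\hat y(t)-v_t|\le1/R$ for $1\le t\le T$. By adding idle neurons, we may assume that there are exactly $N$.

\begin{lem}\label{volume}
The reachable vectors are covered by finitely many cubes of total volume at most
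\[
(ENTR)^PE^{NT}R^{-T},
\]
for a number $E\ge2$, in each of the following cases, where $B\ge2$.
\begin{enumerate}
\item[(a)] $h$ is algebraic. Here $E$ depends only on $h$.
\item[(b)] $h=\tanh$, and only $B$-bounded RNNs are allowed. Here $E=O(T\log(BR))$ with an absolute constant.
\item[(c)] $h:\mathbb R\to[-1,1]$ is Lipschitz, and only $B$-bounded RNNs are allowed. Here $E$ depends only on $h$ and $B$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For use in (b), we allow the error $2/R$ in place of $1/R$, and an arbitrary $r(1)\in\mathbb R^N$. Let $Q(u,h(u))\equiv0$ with $\deg Q\le D$. If $Q(u_0,\cdot)$ vanishes identically, we divide $Q$ by $u-u_0$, and the identity persists because $h$ is continuous. So we may assume that $Q(u,\cdot)\not\equiv0$ for every $u\in\mathbb R$.

Regard the entries of $A,W^{out},r(1),\ldots,r(T)$ as variables; there are at most $P+NT$ of them. Let $V$ be defined by
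\[
Q\big((Ar(t))_i,\,r_i(t+1)\big)=0\qquad(1\le i\le N,\ 1\le t<T).
\]
These equations have degree at most $2D$, and every RNN gives a point of $V$. The projection of $V$ to $(A,W^{out},r(1))\in\mathbb R^P$ has finite fibers, so $\dim V\le P$. By \eqref{BPR}, the $T(4R+1)$ quadratic polynomials
\[
W^{out}r(t)-j/R\qquad(1\le t\le T,\ j\in\mathbb Z,\ |j|\le2R)
\]
take at most $(21TR)^P(4D)^{P+NT}$ sign vectors on $V$. An output within $2/R$ of $v\in[-1,1]^T$ lies in $[-2,2]^T$. Its sign vector confines it to a cube of side $1/R$, and so confines $v$ to a cube of side $5/R$. The assertion follows with $E=84D$.

(b) We replace $\tanh$ by an algebraic function. Let $S_n(w):=\sum_{j=0}^nw^j/j!$ and
\[
h_n(u):=\operatorname{sgn}(u)\left(1-\frac{2}{1+S_n(2|u|)}\right).
\]
This function is algebraic with $D=2n+2$: take $Q(u,v)=Q_+(u,v)Q_+(-u,-v)$ with $Q_+(u,v)=(1-v)S_n(2u)-1-v$. For $0\le w\le n/6$, Taylor's theorem gives
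\[
0\le\frac1{S_n(w)}-e^{-w}\le\frac{w^{n+1}}{(n+1)!}\le2^{-n}.
\]
For $w\ge n/6$ the same difference lies between $0$ and $1/S_n(n/6)\le e^{-n/6}+2^{-n}$. Hence $|h_n-\tanh|\le\delta:=4e^{-n/6}$ on $\mathbb R$.

Run the recursion with $\tanh$ and with $h_n$, from the same $A$ and $r(1)$. The distance $e_t$ between the two states in the norm $\|\cdot\|$ satisfies $e_1=0$ and $e_{t+1}\le Be_t+\delta$. So the outputs differ by at most $\delta B^T$ up to time $T$, and this is at most $1/R$ for $n=\lceil6\log(4RB^T)\rceil$. Now we apply (a) to $h_n$.

(c) Let $\Lambda$ be the Lipschitz constant of $h$, and note that $\|r(t)\|\le1$ for $t\ge1$. We round toward zero the entries of $r(t)$ to multiples of $1/R$, and those of $A$ and $W^{out}$ to multiples of $1/(NR)$. Denoting the results by bars, we have
\[
\|\bar r(t+1)-h(\bar A\bar r(t))\|\le\frac{\Lambda(B+1)+1}{R},\qquad
|\hat y(t)-\bar W^{out}\bar r(t)|\le\frac{B+1}{R}.
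\]
There are at most $(3BNR)^P$ possibilities for $(\bar A,\bar W^{out},\bar r(1))$, and then at most $(2\Lambda(B+1)+3)^N$ for each successive $\bar r(t+1)$. These data confine $v$ to a cube of side $2(B+2)/R$.
\end{proof}

We are ready to prove Theorem \ref{optimal}. Let $y$ be as in Lemma \ref{random}, and let $p$ be the probability that $(y(1),\ldots,y(T))$ lies in one of the cubes of Lemma \ref{volume}. Then
\begin{equation}\label{probability}
\log p\le P\log(ENTR)+NT\log E-T\log R+C_1T\log^2T.
\end{equation}

For (i), fix rational numbers $\mu>0$ and $0<\epsilon<1/3$, and an integer $b\ge1$. For a large integer $R$ we take
\[
T:=\lfloor\mu\log R\rfloor,\qquad N:=\lfloor(1-\epsilon)\sqrt T\rfloor,\qquad B:=R^b.
\]
Then $P\le(1-\epsilon)T$, and $\log E=O(\log\log R)$ in cases (a) and (b). So \eqref{probability} gives
\[
\log p\le-\epsilon T\log R+O(T^{3/2}\log\log R)\le-2\log R
\]
for large $R$. By the Borel-Cantelli lemma, the following holds almost surely: for each of the countably many triples $(\mu,\epsilon,b)$, the vector $(y(1),\ldots,y(T))$ is reachable for only finitely many $R$.

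Fix such a realization, with its exponent $\lambda>0$. Given $\epsilon$, choose $\mu$ with $1-3\epsilon<\epsilon\lambda\mu<1-2\epsilon$, choose $b>a/\epsilon$ in the case of $\tanh$, and let $R:=\lfloor K^\epsilon\rfloor$. For large $K$ we have $K^a\le R^b$ in that case, and
\[
(1-3\epsilon)\log K\le\lambda T\le(1-2\epsilon)\log K.
\]
Hence, for $t\le T$, the right-hand side of \eqref{NYineq} is at most $(2T+1)\sqrt L\,CK^{-2\epsilon}\le1/R$. An RNN satisfying \eqref{NYineq} must therefore have more than
\[
(1-\epsilon)\sqrt T\ge(1-\epsilon)\sqrt{(1-3\epsilon)\lambda^{-1}\log K}
\]
neurons. Since $\epsilon$ can be arbitrarily small, (i) follows.

For (ii), we use case (a), or case (c) with an integer $B$, so that $E$ is a constant. We take
\[
R:=K,\qquad N:=\left\lfloor\frac{\log K}{2\log E}\right\rfloor,\qquad T:=4P.
\]
Then \eqref{probability} gives $\log p\le(\frac14+\frac12-1+o(1))T\log K\le-2\log K$ for large $K$. By the Borel-Cantelli lemma again, (ii) holds almost surely with $c=1/(2\log E)$, simultaneously for all $B$. Thus almost every realization of $y$ has both properties, and Theorem \ref{optimal} is proved.

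\begin{remark}\label{sine}
The map $u\mapsto\sin(2\pi Ku)$ sends every closed interval of length $1/K$ onto $[-1,1]$. By the compactness argument of Proposition \ref{horseshoe}, a single neuron with $h=\sin$ and weight $2\pi K$ attains \eqref{unifineq}. So no lower bound tending to infinity can hold for all Lipschitz activations and all weights. We do not know whether the bounds on the weights can be dropped for $\tanh$, nor the best constant in front of $\log K$ in Theorem \ref{main} (ii).
\end{remark}

\end{document}
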